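\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wbar}{\bar{w}}
\newcommand{\thetabar}{\bar{\theta}}

\begin{document}

\title{A Short Proof of Convergence for Bayesian Learning\\ in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wu and Amin for repeated routing with an unknown network state. In their model, travelers play the Wardrop equilibrium of a public belief, which starts with full support and is updated by Bayes' rule from the costs of the used edges. These costs carry i.i.d.\ non-degenerate Gaussian noise. For finitely many states and continuous, strictly increasing cost functions, we prove that beliefs and edge loads converge almost surely, and that the limit belief excludes every state that is distinguishable from the true one at the limit load. The proof adapts a classical square-root argument: the odds of each state against the true state are a constant times the \emph{square of a martingale} times a \emph{nonincreasing factor}. This one identity gives both the convergence of beliefs and the exclusion of distinguishable states. No law of large numbers or sensitivity analysis is used. The result extends to countably many states if the costs are integrable under the initial belief.
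\end{abstract}

\textbf{keywords:} Routing games, Bayesian learning, Wardrop equilibrium, Martingales.

\section{Introduction}\label{sec:intro}

After a disruption, the condition of a road network has to be inferred from the travel times of those who use it. Travelers choose routes in light of what has been inferred so far, and their choices decide which roads are observed next. \citet{wu2019} model this feedback as a repeated routing game with a public Bayesian belief about the network state (Sec.~\ref{sec:model}). Their main theorem says that beliefs and edge loads converge almost surely to a rest point. At a rest point the load is in equilibrium and the costs of the used edges are correctly estimated, much as in the self-confirming equilibrium of \citet{fudenberg1993}. The purpose of this paper is to give a simpler proof of that theorem.

The argument outlined by \citet{wu2019} has three parts. The martingale convergence theorem gives a limit belief. The sensitivity analysis of \citet{dafermos1984} gives a limit load. A separate study of log-likelihood ratios then excludes the distinguishable states. Later work treats adaptive load allocation (\citet{wu2020a}) and general games with continuous strategies (\citet{wu2020b,wu2025}). The proofs for general games keep the three parts. In the last part, the observations are shown to approach an i.i.d.\ process, and the average log-likelihood ratio is shown to converge to a Kullback--Leibler divergence. Limit beliefs under endogenous data were studied earlier, for a single decision maker, by \citet{easley1988}. \citet{macault2022} analyze a routing model with noiseless costs and random demand, in which beliefs stop changing after finitely many stages.

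Our approach merges the first and third parts. We compare the true state with a fictitious state whose costs lie midway between the true costs and those of a given state $s$. If $M_k$ is the likelihood ratio of this midpoint state after $k$ stages, the parallelogram law gives
\[
\text{odds of $s$ against the true state after $k$ stages}\;=\;\text{initial odds}\times M_k^2\times e^{-V_k/4},
\]
where $V_k$ adds up the squared cost gaps on the edges used so far. Since $M_k$ is a nonnegative martingale and $V_k$ is nondecreasing, the odds converge, and their limit is zero whenever $V_k\to\infty$. The remaining part, continuity of the load in the belief, follows by passing to the limit in Wardrop's inequalities.

The square-root device is classical. It goes back to \citet{kakutani1948}, and $M_k$ is the adaptive Gaussian version of the normalized square-root martingale in the proof of Kakutani's theorem in \citet[Sec.~14.12]{williams1991}. \citet{kabanov1977} extend Kakutani's criterion to dependent data. Fractional powers of likelihood ratios are also used by \citet{walker2004} for posterior consistency, by \citet{frick2023} for misspecified learning, and by \citet{tsiligkaridis2026} for adaptive sensing. The limiting argument for equilibria is standard as well. Our contribution is to combine these ideas into a short, complete proof of the routing theorem. None of the results just mentioned is used in it.

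The proof of the theorem (Theorem~\ref{thm:main}, Sec.~\ref{sec:convergence}) relies on two outside facts: the existence of a unique Wardrop load, which is needed to define the dynamics, and the convergence of nonnegative martingales. In Sec.~\ref{sec:further}, we read off an exponential bound from the same identity (Proposition~\ref{prop:rate}) and treat countably many states with integrable costs (Proposition~\ref{prop:countable}). Sec.~\ref{sec:conclude} concludes.

\section{Model}\label{sec:model}

We recall the model of \citet{wu2019}, beginning with the stage game and then turning to the belief update.

\subsection{Routing Games}

A demand $D>0$ travels from an origin to a destination in a finite directed network with edge set $\cE$ and route set $\cR\neq\emptyset$. A routing strategy is a point $q$ of the compact set $Q=\{q\in\mathbb{R}_{\ge0}^{\cR}:\sum_r q_r=D\}$. It puts the load $w_e=\sum_{r\ni e}q_r$ on edge $e$.

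The network state lies in a set $\cS$, which is finite except in Sec.~\ref{sub:countable}. In state $s$, edge $e$ has cost function $\ell_e^s$, and route $r$ has cost $\ell_r^s(q)=\sum_{e\in r}\ell_e^s(w_e)$. The costs realized in stage $k$ are perturbed by a noise vector $\epsilon^k=(\epsilon^k_e)_{e\in\cE}$. We assume:
\begin{itemize}
\item[(A1)] Each $\ell_e^s:[0,D]\to\mathbb{R}$ is continuous and strictly increasing.
\item[(A2)] The vectors $\epsilon^1,\epsilon^2,\dots$ are i.i.d.\ with law $N(0,\Sigma)$, where $\Sigma$ is positive definite.
\end{itemize}
\citet{wu2019} also require derivatives bounded below by a positive constant, which we do not need. Continuity at zero load is implicit in their model, since a stage game may otherwise have no equilibrium.

For a belief $\theta\in\Delta(\cS)$, write $\ell_r^\theta(q)=\sum_s\theta(s)\ell_r^s(q)$ for the expected cost of route $r$.

\begin{definition}
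A strategy $q\in Q$ is a Wardrop equilibrium for $\theta$ if it uses only routes of least expected cost, that is,
\begin{equation}\label{eq:wardrop}
q_r\big(\ell_r^\theta(q)-\ell_{r'}^\theta(q)\big)\le 0,\qquad\forall r,r'\in\cR.
\end{equation}
\end{definition}

When edge costs are continuous and strictly increasing, a Wardrop equilibrium exists and all equilibria induce the same edge loads (\citet{beckmann1956}). The expected edge costs have these two properties by (A1). Hence each $\theta$ has a unique equilibrium load vector, which we denote by $w(\theta)$.

\begin{lemma}\label{lem:cont}
The map $\theta\mapsto w(\theta)$ is continuous.
\end{lemma}

\begin{proof}
Let $\theta_n\to\theta$, and let $q^n$ be an equilibrium for $\theta_n$. The left side of \eqref{eq:wardrop} is continuous in $(\theta,q)$, so every limit point of $(q^n)$ is an equilibrium for $\theta$ and induces the load $w(\theta)$. Since $Q$ is compact, $w(\theta_n)\to w(\theta)$.
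\end{proof}

\subsection{Information and Belief}

Fix the true state $s^*\in\cS$. All probabilities below refer to the noise, with $s^*$ held fixed. The initial belief $\theta^0$ has full support:
\begin{equation}\label{eq:support}
\theta^0(s)>0,\qquad\forall s\in\cS.
\end{equation}
Each stage $k=1,2,\dots$ consists of three steps.

\smallskip
\noindent\emph{Step 1:} Travelers receive $\theta^{k-1}$ and induce the load $w^k=w(\theta^{k-1})$. The set of used edges is $\cE^k=\{e:w_e^k>0\}$.

\smallskip
\noindent\emph{Step 2:} The information system records $w^k$ and the costs $c^k=\big(\ell_e^{s^*}(w_e^k)+\epsilon_e^k\big)_{e\in\cE^k}$.

\smallskip
\noindent\emph{Step 3:} The belief is updated by Bayes' rule. Let $\Sigma^k$ be the restriction of $\Sigma$ to the rows and columns in $\cE^k$. For $x,a,c\in\mathbb{R}^{\cE^k}$, put
\[
\|x\|_k^2=x^\top(\Sigma^k)^{-1}x,\qquad
\phi^k_a(c)=\frac{\exp\big(-\tfrac12\|c-a\|_k^2\big)}{\sqrt{\det(2\pi\Sigma^k)}},
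\]
so that $\phi_a^k$ is the density of $N(a,\Sigma^k)$. State $s$ predicts the mean costs $a^k(s)=\big(\ell_e^s(w_e^k)\big)_{e\in\cE^k}$, and
\begin{equation}\label{eq:bayes}
\theta^k(s)=\frac{\theta^{k-1}(s)\,\phi^k_{a^k(s)}(c^k)}{\sum_{s'\in\cS}\theta^{k-1}(s')\,\phi^k_{a^k(s')}(c^k)}.
\end{equation}

All beliefs remain strictly positive. Let $\cF^k$ be the $\sigma$-field generated by $\epsilon^1,\dots,\epsilon^k$, with $\cF^0$ trivial. By induction and Lemma~\ref{lem:cont}, $\theta^k$ is $\cF^k$-measurable, while $w^k$, $\cE^k$ and $a^k(s)$ are $\cF^{k-1}$-measurable. Since $\epsilon^k$ is independent of $\cF^{k-1}$, the conditional density of $c^k$ given $\cF^{k-1}$ is $\phi^k_{a^k(s^*)}$.

\section{Convergence of Learning Dynamics}\label{sec:convergence}

A state is \emph{distinguishable} at a load vector $w$ if it predicts a wrong cost on some edge that $w$ uses. The set of such states is
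\[
\cS^\dagger(w)=\big\{s\in\cS:\ \ell_e^s(w_e)\ne\ell_e^{s^*}(w_e)\text{ for some $e$ with }w_e>0\big\}.
\]

\begin{theorem}[\citet{wu2019}]\label{thm:main}
Let $\cS$ be finite and assume (A1)--(A2). For every true state $s^*$ and every initial belief satisfying \eqref{eq:support}, there is a random probability vector $\thetabar$ such that, with probability 1,
\[
\theta^k\to\thetabar,\qquad w^k\to\wbar=w(\thetabar),\qquad\text{and}\qquad\thetabar(s)=0\quad\forall s\in\cS^\dagger(\wbar).
\]
\end{theorem}

The limit is therefore a rest point. The load $\wbar$ is in equilibrium for $\thetabar$, and $\sum_s\thetabar(s)\ell_e^s(\wbar_e)=\ell_e^{s^*}(\wbar_e)$ on every edge with $\wbar_e>0$.

\begin{proof}
\emph{Factorization of the odds.} Fix $s\in\cS$, and write $a^k=a^k(s)$, $b^k=a^k(s^*)$ and $m^k=(a^k+b^k)/2$. Suppressing the index $k$, the parallelogram law reads
\[
\|c-a\|^2+\|c-b\|^2=2\|c-m\|^2+\tfrac12\|a-b\|^2.
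\]
Hence $\phi_a\phi_b=\phi_m^2\,e^{-\|a-b\|^2/4}$, or equivalently $\phi_a/\phi_b=(\phi_m/\phi_b)^2\,e^{-\|a-b\|^2/4}$. By \eqref{eq:bayes}, each stage multiplies the odds $R_k(s)=\theta^k(s)/\theta^k(s^*)$ by this ratio. Thus
\begin{equation}\label{eq:key}
R_k(s)=R_0(s)\,M_k^2\,e^{-V_k/4},\quad\text{where}\quad
M_k=\prod_{j=1}^k\frac{\phi^j_{m^j}(c^j)}{\phi^j_{b^j}(c^j)},\quad
V_k=\sum_{j=1}^k\|a^j-b^j\|_j^2.
\end{equation}
Given $\cF^{k-1}$, the vector $c^k$ has density $\phi^k_{b^k}$, so the last factor of $M_k$ has conditional mean $\int\phi^k_{m^k}(c)\,dc=1$. Therefore $(M_k)$ is a nonnegative martingale, and it converges almost surely to a finite limit (\citet[Sec.~11.7]{williams1991}). Fix a sample path on which this happens for every $s$. The rest of the proof is deterministic.

\smallskip
\emph{Convergence of beliefs and loads.} Since $V_k$ is nondecreasing, \eqref{eq:key} shows that $R_k(s)$ has a finite limit $\bar R(s)$, and that $\bar R(s)=0$ if $V_k\to\infty$. As $\bar R(s^*)=1$,
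\begin{equation}\label{eq:normalize}
\theta^k(s)=\frac{R_k(s)}{\sum_{s'}R_k(s')}\;\longrightarrow\;\frac{\bar R(s)}{\sum_{s'}\bar R(s')}=:\thetabar(s),
\end{equation}
and $\thetabar$ is a probability vector. Lemma~\ref{lem:cont} gives $w^k=w(\theta^{k-1})\to w(\thetabar)=\wbar$.

\smallskip
\emph{Exclusion of distinguishable states.} Let $s\in\cS^\dagger(\wbar)$. Choose $e$ with $\wbar_e>0$ and $\delta=\ell_e^s(\wbar_e)-\ell_e^{s^*}(\wbar_e)\neq0$. For all large $k$ we have $e\in\cE^k$. Let $u$ be the unit vector of coordinate $e$. Then Cauchy--Schwarz gives $x_e^2=(u^\top x)^2\le(u^\top\Sigma^ku)\,\|x\|_k^2=\Sigma_{ee}\|x\|_k^2$, and so
\begin{equation}\label{eq:gap}
\|a^k-b^k\|_k^2\;\ge\;\frac{\big(\ell_e^s(w_e^k)-\ell_e^{s^*}(w_e^k)\big)^2}{\Sigma_{ee}}\;\longrightarrow\;\frac{\delta^2}{\Sigma_{ee}}>0.
\end{equation}
Hence $V_k\to\infty$, and $\thetabar(s)=0$.
\end{proof}

\section{Further Analysis of Rest Points}\label{sec:further}

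The proof of Theorem~\ref{thm:main} is complete. This section records two by-products and an example.

\subsection{Speed of Exclusion}

Identity \eqref{eq:key} also shows that distinguishable states are discarded exponentially fast.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main}, with probability 1, for every $s\in\cS^\dagger(\wbar)$,
\[
\limsup_{k\to\infty}\frac1k\log\theta^k(s)\le-\max_{e:\,\wbar_e>0}\frac{\big(\ell_e^s(\wbar_e)-\ell_e^{s^*}(\wbar_e)\big)^2}{4\Sigma_{ee}}<0.
\]
\end{proposition}

\begin{proof}
We have $\theta^k(s)\le R_k(s)$. In \eqref{eq:key}, $M_k$ is bounded along the path. Also, \eqref{eq:gap} gives $\liminf_kV_k/k\ge\delta^2/\Sigma_{ee}$ for each edge $e$ used by $\wbar$ that has a nonzero gap $\delta$.
\end{proof}

We do not claim that this exponent is sharp. \citet{wu2025} give an exact exponent in their model of continuous games.

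\subsection{Countably Many States}\label{sub:countable}

\citet{wu2019} do not specify the size of $\cS$, and their example is finite. Condition \eqref{eq:support} forces $\cS$ to be at most countable. The infinite case needs only a tail estimate, provided that the initial expected costs are finite.

\begin{proposition}\label{prop:countable}
Theorem~\ref{thm:main} holds for countably infinite $\cS$ if $\sum_s\theta^0(s)|\ell_e^s(x)|<\infty$ for all $e\in\cE$ and $x\in[0,D]$. The beliefs then converge in total variation.
\end{proposition}

\begin{proof}
Let $\beta(s)=1+\sum_e\big(|\ell_e^s(0)|+|\ell_e^s(D)|\big)$, so that $|\ell_e^s|\le\beta(s)$ on $[0,D]$. For $f:\cS\to\mathbb{R}$, put $\|f\|_\beta=\sum_s\beta(s)|f(s)|$. By assumption $\|\theta^0\|_\beta<\infty$. The densities in \eqref{eq:bayes} are bounded in $s$, so $\|\theta^k\|_\beta<\infty$ for every $k$. For beliefs of finite norm, the expected edge costs are continuous and strictly increasing. Moreover, convergence of beliefs in $\|\cdot\|_\beta$ implies uniform convergence of these costs. Thus $w(\theta)$ is well defined, and the proof of Lemma~\ref{lem:cont} applies in this norm.

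The only other use of finiteness was in \eqref{eq:normalize}. Since $\beta\ge1$, it suffices to show that $\|R_k-\bar R\|_\beta\to0$ almost surely. Enumerate $\cS=\{s_1,s_2,\dots\}$ and let $T_k^n=\sum_{i>n}\beta(s_i)R_k(s_i)$. Each $R_k(s)$ is a nonnegative martingale, for the same reason as $M_k$, and hence so is $(T^n_k)_{k\ge0}$. Doob's maximal inequality (\citet[Sec.~14.6]{williams1991}) gives, for every $\eta>0$,
\[
\Pr\Big(\sup_kT_k^n>\eta\Big)\le T_0^n/\eta\;\longrightarrow\;0\qquad(n\to\infty).
\]
Because $\sup_kT_k^n$ is nonincreasing in $n$, it tends to $0$ almost surely. Coordinatewise convergence and Fatou's lemma give $\limsup_k\|R_k-\bar R\|_\beta\le2\sup_kT_k^n$ for every $n$. Letting $n\to\infty$ finishes the proof.
\end{proof}

\subsection{Example and Discussion}

Convergence of the loads does not imply that $\cE^k$ settles on the set of edges used by $\wbar$. Take two parallel edges, $D=1$, $\Sigma=I$ and $\cS=\{s^*,s\}$, with
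\[
\ell_1^{s^*}(x)=\ell_1^s(x)=x,\qquad\ell_2^{s^*}(x)=x+1,\qquad\ell_2^s(x)=x.
\]
The equilibrium load on the second edge is $w_2(\theta)=\theta(s)/2$, so both edges are used in every stage. Then $V_k=k$, and \eqref{eq:key} gives $\thetabar(s)=0$ and $\wbar=(1,0)$. The second edge is always observed, although it carries no load in the limit.

The law of the observations is thus not continuous in the load, whereas \citet{wu2020b,wu2025} assume that the observation density is continuous in the strategy. Our proof needs no special treatment of such edges, because the lower bound \eqref{eq:gap} involves only one edge with positive limit load.

\section{Concluding Remarks}\label{sec:conclude}

We have derived the convergence theorem of \citet{wu2019} from one factorization of the posterior odds and the continuity of the equilibrium load. The factorization, and with it the convergence of beliefs, uses only that $w^k$ is determined before the noise of stage $k$ is drawn. The equilibrium condition enters only through Lemma~\ref{lem:cont}. For finite $\cS$ and under (A1)--(A2), the same proof therefore works when $w(\cdot)$ is replaced by any continuous map from beliefs to feasible loads. This includes Wardrop equilibrium with several origin-destination pairs, where \eqref{eq:wardrop} is imposed for routes $r,r'$ that join the same pair.

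\end{document}
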